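# Algebraic Independence of Expectation Values in Quartic Permutation Invariant Matrix Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The 13-parameter permutation invariant Gaussian model of a real $D\times D$ matrix is exactly solvable. Its expectation values are rational functions of the couplings, and its convergence is governed by four small matrices. We determine how much of this survives when the general cubic and quartic invariants are added. The maximal number of expectation values that are algebraically independent over the rational functions of all the couplings is $(1+O(D^{-1/2}))\,3^{D^2}/D!$. This matches the upper bound given by Schwinger–Dyson equations and symmetry, so no polynomial analogue of Wick's theorem improves that bound at leading order. For almost all convergent couplings, the least order of an algebraic differential equation for the partition function, in the inverse temperature, has the same asymptotics. The quartic coupling at which convergence is lost is an algebraic function whose degree is asymptotically half as large.

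## 1 Introduction

Compositional distributional semantics represents verbs and adjectives by matrices whose rows and columns are labelled by context words. The order of these labels carries no meaning, which led Kartsaklis, Ramgoolam and Sadrzadeh [1] to study matrix models invariant under $M_{ij}\to M_{\sigma(i)\sigma(j)}$, $\sigma\in S_D$. Ramgoolam [2] solved the general Gaussian model with this symmetry. Wick's theorem gives every expectation value as a rational function of its 13 parameters, and convergence is governed by the positivity of four matrices of sizes $2,3,1,1$. The solution has since been extended to two matrices [3].

The outlook of [2] proposes extending the analysis to the 52 cubic and 296 quartic perturbations, and finding their region of convergence. We prove asymptotically sharp lower bounds on what such an extension requires at finite $D$.

Let $\mathcal A$ be the space of real permutation invariant polynomials in $M$ of degree at most four, with no constant term. Its linear coordinates $g$ are the couplings. For $D\ge 8$ there are
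$$361=2+11+52+296$$
of them. Let $\mathcal U\subset\mathcal A$ be the open convex cone of actions $\mathcal S$ with positive definite quartic part. For a polynomial $f$, the expectation value
$$\langle f\rangle=\frac{\int dM\,f(M)\,e^{-\mathcal S(M)}}{\int dM\,e^{-\mathcal S(M)}}$$
is an analytic function on $\mathcal U$. Let $\tau_D$ be the transcendence degree, over $\mathbb C(g)$, of the field generated by the expectation values of all invariant polynomials. It is the least number of functions from which all expectation values can be obtained by solving polynomial equations.

For the Gaussian model the corresponding number is $0$. For the Hermitian model with action $\operatorname{tr}V(M)$, $V$ quartic, it is at most $2$ at every matrix size. Indeed, expanding the Vandermonde determinant reduces everything to ratios of the moments $\int x^ke^{-V}dx$, and integration by parts leaves $k=0,1,2$.

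**Theorem 1.** *As $D\to\infty$,*
$$\tau_D=\bigl(1+O(D^{-1/2})\bigr)\,\frac{3^{D^2}}{D!}\,.\tag{1.1}$$
*More precisely, for every $D\ge2$ there is an integer $N\ge 2^{D(D+1)/2}$, with the asymptotics (1.1), such that the following hold.*

*(a) The functions $\langle\mathcal S\rangle,\langle\mathcal S^2\rangle,\dots,\langle\mathcal S^{N-2}\rangle$ are algebraically independent over $\mathbb C(g)$.*

*(b) For Lebesgue almost every fixed $\mathcal S\in\mathcal U$, the partition function $\mathcal Z(\beta)=\int dM\,e^{-\beta\mathcal S}$ satisfies no equation $R(\beta,\mathcal Z,\mathcal Z',\dots,\mathcal Z^{(N-2)})=0$ with $R$ a non-zero polynomial. It does satisfy a linear equation with polynomial coefficients whose order has the asymptotics (1.1).*

Already at $D=8$ this gives $\tau_D\ge 2^{36}-2$.

To discuss convergence, let $\mathcal Q\subset\mathcal A$ be the space of quartic forms, and put
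$$\|M\|^2=\sum_{i,j}M_{ij}^2,\qquad \lambda(Q)=\min_{\|M\|=1}Q(M).$$
A positive definite Gaussian model perturbed by $Q-\lambda\|M\|^4$ converges exactly when $\lambda\le\lambda(Q)$. Let $\delta_D$ be the least degree in $\lambda$ of a non-zero polynomial $R$ with $R(Q,\lambda(Q))=0$ for all $Q\in\mathcal Q$.

**Theorem 2.** *As $D\to\infty$,*
$$\delta_D=\bigl(1+O(D^{-1/2})\bigr)\,\frac{3^{D^2}}{2\,D!}\,.$$
*In any description of the convergent quartic perturbations by finitely many polynomial sign conditions on the couplings, the degrees of the polynomials add up to at least $\delta_D$.*

The upper bounds come from known methods. Gasparotto, Weinzierl and Xu [4] reduce a quartic lattice theory with $n$ variables to $3^n$ integrals, and then to one integral per symmetry orbit. The relation between such counts and saddle points is familiar for Feynman integrals [5], where the effect of discrete symmetries is treated in [6]. Eynard [7] obtained the corresponding count for Hermitian matrix models. These results concern linear relations. They do not exclude further polynomial ones: in the Hermitian quartic model the linear count is $\binom{D+2}{2}$, while the transcendence degree is at most $2$.

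As for Theorem 2, a generic quartic form without symmetry has $(3^n-1)/2$ eigenvectors [8]. Permutation symmetry can simplify matters drastically, since a symmetric quartic in a *vector* is non-negative as soon as it is so on vectors with at most two distinct entries [9]. Soljačić and Wilczek [10] constructed permutation invariant matrix potentials with exponentially many inequivalent local minima.

Our contribution is the two lower bounds. The difficulty is that the number of couplings stays at 361 while the number of variables grows, so one cannot perturb each matrix entry separately. We show that the couplings nevertheless connect almost all saddle points by analytic continuation. Three classical ideas enter:

- A few degree statistics distinguish the nodes of a random graph [11].
- Linear relations between branches of a curve can be studied through its line sections, as in the converse of Abel's theorem [12].
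- Additive independence of saddle values restricts the relations between exponential integrals, a theme of [13].

Section 2 proves the upper bound in Theorem 1 and collects the combinatorial input. Section 3 studies the monodromy of the saddle points. Sections 4 and 5 deduce the two theorems. The appendices contain a probability estimate and the stationary phase formula.

## 2 Quartic models and colourings of the matrix entries

We write $n=D^2$, use $e=(i,j)$ for an entry, and put $\partial_e=\partial/\partial M_e$. The row sums, column sums and total sum are
$$r_i=\sum_jM_{ij},\qquad c_i=\sum_jM_{ji},\qquad t=\sum_{i,j}M_{ij}.$$
A *saddle* of $\mathcal S$ is a complex solution of $\nabla\mathcal S=0$. Our starting point is the decoupled action
$$\mathcal S_*=\sum_e\Bigl(\tfrac14M_e^4-\tfrac32M_e^2\Bigr).$$
Its saddles are the $3^n$ matrices $X$ with entries in $\{-\sqrt3,0,\sqrt3\}$, which we call *colourings*. The sets of positive and negative entries of $X$ are $X^+$ and $X^-$.

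These saddles are non-degenerate, and their number equals the Bézout bound. So there is a ball $\mathcal U_0\subset\mathcal U$ around $\mathcal S_*$ in which every action has exactly $3^n$ saddles, all real and non-degenerate, one near each colouring. Let $v_X(\mathcal S)$ be the value of $\mathcal S$ at the saddle near $X$. It is analytic on $\mathcal U_0$ and satisfies $v_{\sigma X}=v_X$ for $\sigma\in S_D$. Its derivative in a direction $P\in\mathcal A$ is the value of $P$ at the saddle.

### 2.1 The upper bound

By Burnside's lemma, the number of colourings up to permutation is
$$\mathcal N_D=\frac1{D!}\sum_{\sigma\in S_D}3^{\mathrm{cyc}(\sigma)}=\bigl(1+O(D^23^{-D})\bigr)\frac{3^n}{D!},\tag{2.1}$$
where $\mathrm{cyc}$ counts cycles on the entries. For the estimate, note that at most $D^k$ permutations move exactly $k\ge2$ indices. Each of them moves at least $kD$ entries, so it has at most $n-kD/2$ cycles.

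We follow [4]. Call a monomial *reduced* if all its exponents are at most $2$, and let $\mathcal S_4$ be the quartic part of $\mathcal S$. When $\mathcal S=\mathcal S_*$ we have $\partial_e\mathcal S_4=M_e^3$. Every form of degree $k$ is then a combination of reduced monomials of degree $k$ plus $\sum_eh_e\,\partial_e\mathcal S_4$, with $h_e$ of degree $k-3$. This asserts the surjectivity of a linear map, so it remains true over $\mathbb C(g)$.

The Schwinger–Dyson equation $\langle h\,\partial_e\mathcal S\rangle=\langle\partial_eh\rangle$ lowers the degree of the terms $h_e\,\partial_e\mathcal S_4$. By induction, all expectation values lie in the $\mathbb C(g)$-span of those of the reduced monomials. By symmetry, this span has dimension at most $\mathcal N_D$. Hence
$$\tau_D\le\mathcal N_D.\tag{2.2}$$

### 2.2 A distinguished colouring

Let $T=\{(i,j):i<j\}$, and let $X_*$ equal $\sqrt3$ on $T$ and $-\sqrt3$ elsewhere. No non-trivial permutation fixes $T$, and $t(X_*)=-\sqrt3D\ne0$. The colouring $X_*$ is singled out by the quadratic invariant
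$$W=\sum_i(r_i-c_i)^2+(\operatorname{tr}M)^2 .$$

**Lemma 1.** *Every colouring satisfies $W(X)\le W(X_*)$, with equality exactly when $X=\pm\sigma X_*$ for some $\sigma\in S_D$.*

*Proof.* Let $d$ and $d_*$ be the vectors $r-c$ of $X$ and $X_*$. Relabel $X$ so that $d_1\ge\dots\ge d_D$. Then
$$|d|^2=\sum_{i,j}X_{ij}(d_i-d_j)\le\sum_{i,j}(X_*)_{ij}(d_i-d_j)=d\cdot d_*\le|d|\,|d_*|.$$
So $|d|\le|d_*|$, and equality forces $d=d_*$. The entries of $d_*$ are distinct, so equality also forces $X=X_*$ off the diagonal.

The term $(\operatorname{tr}X)^2$ is maximal exactly when the diagonal is constant and non-zero. A negative diagonal gives $X_*$. A positive one gives $-X_*$ with the order of the indices reversed. ∎

### 2.3 Separating sets

We identify a set $B$ of entries with its $0$–$1$ matrix. Call $B$ *separating* if the $n$ linear functionals $P\mapsto\partial_eP(B)$ on $\mathcal A$ are pairwise distinct. Define the *signature* of an index by
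$$s_i(M)=(r_i,c_i,u_i,p_i),\qquad u_i=\sum_jM_{ij}M_{ji},\qquad p_i=\sum_j(M_{ij}+M_{ji})\,r_j .$$

**Lemma 2.** *If $i\mapsto s_i(B)$ and $j\mapsto s_j(B^\top)$ are both injective, then $B$ is separating.*

*Proof.* For any constant $\rho$ we have the following derivatives.

| $P$ | $\partial_{ij}P$ |
|---|---|
| $\frac12\sum_kr_k^2$ | $r_i$ |
| $\sum_k(r_k-\rho)^3c_k$ | $3(r_i-\rho)^2c_i+(r_j-\rho)^3$ |
| $\sum_kr_kc_k$ | $c_i+r_j$ |
| $\frac12\operatorname{tr}M^2$ | $M_{ji}$ |
| $\sum_kr_ku_k$ | $u_i+(r_i+r_j)M_{ji}$ |
| $\sum_{k,l}r_kM_{kl}r_l$ | $p_i+r_ir_j$ |

The functional of $(i,j)$ determines $r_i$ by the first line. Taking $\rho$ equal to this value, it determines $r_j$ by the second. The remaining lines give $c_i$, $B_{ji}$, $u_i$ and $p_i$ in turn. So the functional determines $s_i(B)$. Since $\mathcal A$ is preserved by transposition, it also determines $s_j(B^\top)$, and hence $(i,j)$. ∎

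In particular $T$ is separating.

For large $D$, divide the indices into three blocks of different sizes, each at least $D/4$, and let
$$E=\{(i,j):\ i>j,\ i\text{ and }j\text{ in the same block}\}.$$
For this matrix, $r_i+c_i+1$ is the size of the block of $i$, and $r_i$ gives the position of $i$ in that block. So $E$ is separating as well. Appendix A proves the following.

**Lemma 3.** *Let $B$ be a random $0$–$1$ matrix with independent entries, in which each entry joining different blocks equals $1$ with probability $1/3$. Then $B$ is separating with probability $1-O(D^{-1/2})$.*

## 3 Monodromy of the saddle points

We turn on a small interaction and vary the coupling of $t$. This is one of the two linear couplings of the Gaussian model. At certain values of it, two of the three colours merge. Without the interaction they merge at all entries at once. With it, the entries acquire different branch points and can be recoloured one at a time.

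### 3.1 A one-parameter family

Let $J$ be the all-ones matrix. For a colouring $X$, put
$$L_X(P)=\sum_e\frac{\partial_eP(X)}{3X_e^2-3}.$$
Fix $P\in\mathcal A$ with two properties.

**(P1)** For each separating $B$ and each choice of sign, the $n$ numbers $\partial_eP(\pm(3B-J))$ are distinct.

**(P2)** If $t(X)=t(X_*)$ and $X\notin S_DX_*$, then $L_X(P)\ne L_{X_*}(P)$.

Such a $P$ exists because each property excludes finitely many hyperplanes. For (P1), the substitution $M\to\pm(3M-J)$ acts invertibly on $\mathcal A$ once constant terms are dropped, so the relevant functionals are distinct.

For (P2), suppose that $t(X)=t(X_*)$ and $L_X=L_{X_*}$ on $\mathcal A$. We have $L_{X_*}(t)=n/6\ne0$ and
$$L_X(tW)=L_X(t)\,W(X)+t(X)\,L_X(W).$$
Therefore $W(X)=W(X_*)$. By Lemma 1, $X=\pm\sigma X_*$, and $t(X)=t(X_*)\neq0$ fixes the sign to be positive.

Now consider the actions $\mathcal S_*-\epsilon P-\mu t$, whose saddle equations are
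$$M_e^3-3M_e=\mu+\epsilon\,\partial_eP(M).\tag{3.1}$$
Throughout, $\epsilon>0$ is sufficiently small in terms of $D$ and $P$. In particular $\mathcal S_*-\epsilon P\in\mathcal U_0$.

The cubic parts of (3.1) then have no common non-zero root. So the solutions are bounded for bounded $\mu$, uniformly in $\epsilon$, and there are $3^n$ of them counted with multiplicity. They are simple at $\mu=0$. Hence they form a $3^n$-sheeted covering of the complex $\mu$-plane minus finitely many branch points.

Label the sheets near $\mu=0$ by colourings, as $M_X(\mu)$. The monodromy group $\Gamma$ permutes the colourings and commutes with $S_D$.

### 3.2 Contribution from the branch points near $\mu=\pm2$

**Lemma 4.** *If $X^+=Y^+$ is separating, or if $X^-=Y^-$ is separating, then $Y\in\Gamma X$.*

*Proof.* We treat the case $X^+=Y^+=B$. The other follows on replacing $M,\mu,P(M)$ by $-M,-\mu,P(-M)$.

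We have $x^3-3x-2=(x+1)^2(x-2)$. As $\mu$ increases from $0$ to $2$, the largest root of $x^3-3x=\mu$ tends to $2$, and the other two merge at $-1$.

Fix a small $\delta>0$. For small $\epsilon$ and $|\mu-2|\le\delta$, each entry of each solution of (3.1) lies within distance $1$ of $-1$ or of $2$. Call the set of entries near $2$ the *type* of the solution. The type is unchanged by continuation inside this disc. For small $\epsilon$ the segment $[0,2-\delta]$ contains no branch point, and continuation along it takes $M_X$ to a solution of type $X^+$. So exactly $2^{n-|B|}$ sheets over the disc have type $B$. It suffices to show that loops in the disc permute them transitively.

Put $\epsilon=\eta^2$ and $\mu=2+\eta^2z$, and write $M_e=-1+\eta y_e$ for $e\notin B$. The equations become
$$\begin{aligned}y_e^2(\eta y_e-3)&=z+\partial_eP(M)&&(e\notin B),\\ (M_e+1)^2(M_e-2)&=\eta^2\bigl(z+\partial_eP(M)\bigr)&&(e\in B).\end{aligned}$$
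Let $\alpha_e=\partial_eP(3B-J)$. At $\eta=0$ there are $2^{n-|B|}$ solutions
$$M_e=2\quad(e\in B),\qquad y_e=\pm\sqrt{-(z+\alpha_e)/3}\quad(e\notin B).$$
The Jacobian at these solutions is triangular, with diagonal entries $9$ and $-6y_e$. So they are non-degenerate when $z$ avoids the points $-\alpha_e$.

By (P1) these points are distinct. From a common base point, choose for each $e\notin B$ a loop encircling $-\alpha_e$ and none of the others. It changes the sign of $y_e$ alone. By the implicit function theorem and compactness of the loops, the solutions persist for small $\eta$ with the same monodromy. They account for all the sheets of type $B$. After a slight deformation to avoid the branch points of other sheets, these loops give the required transitivity. ∎

### 3.3 Combining the recolourings

Let $\Omega$ be the orbit of $X_*$ under $\Gamma\times S_D$. The two actions commute and $X_*$ has trivial stabiliser in $S_D$, so $S_D$ acts freely on $\Omega$. The integer in Theorem 1 is
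$$N=|\Omega|/D!\,.$$

**Proposition 5.** *We have $N\ge2^{D(D+1)/2}$ for all $D\ge2$, and $|\Omega|=(1-O(D^{-1/2}))\,3^n$.*

*Proof.* By Lemma 4, $\Omega$ contains the $2^{D(D+1)/2}$ colourings with positive set $T$. No two of them are related by a permutation.

Now let $D$ be large and let $X$ be a uniformly random colouring. By Lemma 3, both $X^-$ and $X^+\setminus E$ are separating with probability $1-O(D^{-1/2})$. In that case Lemma 4 allows the following steps.

1. Keep the negative set $X^-$ and shrink the positive set to $X^+\setminus E$.
2. Keep this positive set and change the negative set to $E$.
3. Keep the negative set $E$ and change the positive set to $T$, which is disjoint from $E$.
4. Keep the positive set $T$ and make all other entries negative.

The result is $X_*$, so $X\in\Omega$. ∎

### 3.4 Linear independence of the saddle values

Choose representatives $X_1,\dots,X_N$ of $\Omega/S_D$. The group $\Gamma$ permutes these $N$ classes transitively.

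**Proposition 6.** *On $\mathcal U_0$, the functions $v_{X_1},\dots,v_{X_{N-1}}$ are linearly independent. Moreover, if $Y$ is any colouring with $v_Y\equiv v_{X_j}$, then $Y\in S_DX_j$.*

*Proof.* Put $t_X(\mu)=t(M_X(\mu))$. From (3.1),
$$t_X(0)=t(X)+\epsilon L_X(P)+O(\epsilon^2).$$
Thus $t_{X_*}\not\equiv0$, and by (P2), $t_Y\equiv t_{X_*}$ only if $Y\in S_DX_*$. Analytic continuation transfers both statements to every $X_j$. In particular the functions $t_j=t_{X_j}$ are non-zero and pairwise distinct.

Restrict $v_X$ to the actions
$$\mathcal S_*-\epsilon P-a\,t-\tfrac12b\,t^2$$
with $a,b$ small. The saddle is $M_X(\mu)$, where $\mu=a+b\,t_X(\mu)$. Lagrange inversion gives
$$-\partial_av_X=t_X(\mu)=\sum_{k\ge0}\frac{b^k}{(k+1)!}\,\partial_a^k\bigl(t_X(a)^{k+1}\bigr).\tag{3.2}$$
Setting $b=0$ proves the second assertion.

Suppose that $\sum_{j=1}^Nm_jv_{X_j}\equiv0$ for constants $m_j$. By (3.2), the $k$-th derivative of $\sum_jm_jt_j(a)^{k+1}$ vanishes for every $k\ge0$. This sum is therefore a polynomial in $a$, so it is unchanged by continuation around any loop. Hence, for $\gamma\in\Gamma$,
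$$\sum_{j=1}^N\bigl(m_j-m_{\gamma^{-1}(j)}\bigr)\,t_j(a)^{k+1}=0\qquad(k=0,\dots,N-1).$$
The determinant of this system is $\prod_jt_j\prod_{j<l}(t_l-t_j)$, which is not identically zero. So $m_j=m_{\gamma^{-1}(j)}$, and by transitivity all the $m_j$ are equal. A relation with $m_N=0$ is therefore trivial. ∎

## 4 Algebraic independence of expectation values

For large real $\beta$, only the lowest saddles are visible at leading order in $\mathcal Z(\beta)$. We instead take $\beta=1+i\omega$ with $\omega\to+\infty$, where all the real saddles contribute at the same order.

### 4.1 Actions near $\mathcal S_*$

A non-zero analytic function vanishes only on a null set. By Proposition 6, we can therefore fix $\mathcal S\in\mathcal U_0$ with the following properties:

- The numbers $v_j=v_{X_j}(\mathcal S)$, $1\le j\le N-1$, are linearly independent over $\mathbb Q$.
- The value $v_j$ is taken only at the $D!$ saddles labelled by $S_DX_j$.

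Let $\pi_j$ be a polynomial in one variable which equals $1$ at $v_j$ and $0$ at every other saddle value. Define
$$I_j(\beta)=\pi_j(-\partial_\beta)\mathcal Z(\beta)=\int dM\,\pi_j(\mathcal S)\,e^{-\beta\mathcal S}.$$
These functions are holomorphic for $\operatorname{Re}\beta>0$. Apply (B.1) with $h=\pi_j(\mathcal S)e^{-\mathcal S}$. The $D!$ surviving saddles contribute equally, so
$$I_j(1+i\omega)=\omega^{-n/2}\bigl(C_je^{-i\omega v_j}+o(1)\bigr),\qquad C_j\ne0.\tag{4.1}$$

Suppose there is a non-trivial relation $\sum_{k,m}A_{k,m}\beta^kI^m=0$, where $m$ is a multi-index. Let $w$ be the largest value of $k-n|m|/2$ with $A_{k,m}\ne0$. Dividing by $\omega^w$ and using (4.1), we find
$$\sum_{k-n|m|/2=w}A_{k,m}\,i^k\,C^m\,e^{-i\omega\,m\cdot v}\longrightarrow0 .$$
Different terms of this sum have different $m$, and so different frequencies $m\cdot v$. Its mean square over $\omega$ is thus positive, which is a contradiction. So $I_1,\dots,I_{N-1}$ are algebraically independent over $\mathbb C(\beta)$.

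The field $\mathbb C(\beta)(\mathcal Z,\mathcal Z',\dots)$ therefore has transcendence degree at least $N-1$ over $\mathbb C(\beta)$. Suppose $\mathcal Z^{(k)}$ is the first derivative that is algebraic over $\beta$ and the earlier ones. Differentiating its minimal equation expresses all higher derivatives rationally in $\beta,\mathcal Z,\dots,\mathcal Z^{(k)}$. The transcendence degree is then $k$, so $k\ge N-1$. Hence $\mathcal Z,\dots,\mathcal Z^{(N-2)}$ are algebraically independent over $\mathbb C(\beta)$.

### 4.2 All convergent actions

Take any finite list of distinct monomials in $\beta,\mathcal Z,\dots,\mathcal Z^{(N-2)}$. Their Wronskian in $\beta$ is analytic on $(0,\infty)\times\mathcal U$. For the action of Section 4.1, it is non-zero at some $\beta$. So the monomials are linearly independent for almost every $\mathcal S\in\mathcal U$. There are countably many lists, which proves the first assertion of Theorem 1(b).

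At the couplings $\beta g$, the $k$-th moment of the action is
$$(-\beta)^k\,\mathcal Z^{(k)}(\beta)/\mathcal Z(\beta).\tag{4.2}$$
A non-trivial polynomial relation between $g$ and the first $N-2$ moments remains non-trivial on almost every ray. By (4.2) it would give a differential equation of order at most $N-2$. This proves (a).

By Section 2.1, the moments of orders $0,\dots,\mathcal N_D$ are linearly dependent over $\mathbb C[g]$. On almost every ray, (4.2) turns this into a linear differential equation of order at most $\mathcal N_D$, which completes (b).

Finally, each moment is a $\mathbb C[g]$-linear combination of expectation values of invariants. Together with (2.2), this gives
$$N-2\le\tau_D\le\mathcal N_D.$$
Equation (2.1) and Proposition 5 now give (1.1). ∎

## 5 The region of convergence

In this section we restrict to the actions $\mathcal S=Q-\frac32\|M\|^2$ and regard $v_X$ as a function of $Q$. The action $\mathcal S_*$ corresponds to $Q_*=\frac14\sum_eM_e^4$. For complex matrices, $\|M\|^2$ still means $\sum_eM_e^2$.

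At a saddle we have $\nabla Q=3M$. By Euler's identity its value is $v=-\frac34\|M\|^2$, and when $v\neq0$,
$$\frac{Q(M)}{\|M\|^4}=-\frac{9}{16\,v}.\tag{5.1}$$
If $\lambda(Q)\ne0$, any minimiser of $Q$ on the unit sphere is a complex multiple of a saddle.

### 5.1 The upper bound

The polynomial $\prod_X(16\lambda v_X+9)$ is symmetric in the saddles, so its coefficients are rational functions of $Q$. By (5.1), it has the root $\lambda(Q)$ for a dense set of real $Q$. Take its square-free part and clear denominators. By continuity the result vanishes at $(Q,\lambda(Q))$ for all $Q$.

On the present family $v_{\pm\sigma X}=v_X$, so its degree is at most the number of orbits of $S_D\times\{\pm1\}$ on colourings. An element $(\sigma,-1)$ fixes at most $3^{n/2}$ colourings, because the entries fixed by $\sigma$ must vanish. Burnside's lemma gives
$$\delta_D\le\tfrac12\bigl(\mathcal N_D+3^{n/2}\bigr).\tag{5.2}$$

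### 5.2 Monodromy within the quartic couplings

Let $\Omega'=\{X\in\Omega:t(X)\ne0\}$. A random colouring has $t(X)=0$ with probability $O(1/D)$, so $|\Omega'|=(1-O(D^{-1/2}))\,3^n$.

**Lemma 7.** *For $X\in\Omega'$, the function $v_X$ is an analytic continuation of $v_{X_*}$ in the complexified space $\mathcal Q_{\mathbb C}$. At least $|\Omega'|/(2\,D!)$ distinct functions arise in this way.*

*Proof.* Let $\mathcal X$ be the complex variety of pairs $(\mathcal S,M_0)$, where $\mathcal S\in\mathcal A_{\mathbb C}$ and $M_0$ is a saddle of $\mathcal S$. Let $\mathcal Y\subset\mathcal X$ be the part where $\mathcal S$ has the form $Q-\frac32\|M\|^2$.

For $X\in\Gamma X_*$, Section 3 joins $(\mathcal S_*,X)$ to $(\mathcal S_*,X_*)$ by a path of non-degenerate saddles. These are smooth points of $\mathcal X$, so all these pairs lie on one irreducible component $\mathcal X_0$.

Given $(\mathcal S,M_0)\in\mathcal X$ with $t(M_0)\ne0$, write $\mathcal S+\frac32\|M\|^2=\sum_{k=1}^4F_k$ with $F_k$ homogeneous of degree $k$. Put $\theta=t(M)/t(M_0)$ and
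$$Q=\sum_kF_k\,\theta^{4-k}-\frac{\theta^4}{4}\sum_k(4-k)F_k(M_0).$$
This is an invariant quartic form. At $M_0$ the terms containing $\nabla\theta$ cancel, leaving $\nabla Q(M_0)=3M_0$. We have thus defined a morphism from $\mathcal X\cap\{t\ne0\}$ to $\mathcal Y$, and it is the identity on $\mathcal Y\cap\{t\neq0\}$.

The image of $\mathcal X_0\cap\{t\ne0\}$ is irreducible. So the points $(\mathcal S_*,X)$ with $X\in\Gamma X_*$ and $t(X)\ne0$ lie on one irreducible component of $\mathcal Y$. Over a Zariski neighbourhood of $Q_*$, the variety $\mathcal Y$ is an unramified covering with $3^n$ sheets. Sheets on the same component are related by monodromy. Since $v_{\sigma X}=v_X$, the first assertion follows.

Suppose $v_Y\equiv v_{X_*}$. Differentiating at $Q_*$ in the directions $\|M\|^4$ and $W\|M\|^2$ gives $\|Y\|=\|X_*\|$ and $W(Y)=W(X_*)$. By Lemma 1, exactly $2\,D!$ sheets carry the function $v_{X_*}$. By continuation, the same holds for each $v_X$ with $X\in\Omega'$. ∎

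### 5.3 The lower bound

For real $Q$ near $Q_*$, all saddles are real and $\lambda(Q)>0$. So (5.1) gives
$$\lambda(Q)=-\frac{9}{16\min_Xv_X(Q)}.$$
At $Q_*$ the minimum is attained by the colourings with no zero entry. For these colourings and $Q=Q_*-\kappa W\|M\|^2$,
$$v_X=-\tfrac94n-3n\kappa\,W(X)+O(\kappa^2).$$
By Lemma 1, for small $\kappa>0$ the minimum is attained only at the colourings $\pm\sigma X_*$. Therefore $\lambda(Q)=-9/(16v_{X_*})$ on a non-empty open subset of $\mathcal Q$.

If $R(Q,\lambda(Q))\equiv0$, then $R(Q,\cdot)$ also vanishes at every analytic continuation of this function. Lemma 7 gives
$$\delta_D\ge\frac{|\Omega'|}{2\,D!}.$$
Together with (5.2), this proves the asymptotic formula in Theorem 2.

The convergent quartic perturbations form the cone $\mathcal P=\{Q\in\mathcal Q:Q\ge0\}$. Suppose it is described by sign conditions on finitely many non-zero polynomials. Their product $F$ vanishes on the boundary of $\mathcal P$, which contains $Q-\lambda(Q)\|M\|^4$ for every $Q$. Taking $R=F(Q-\lambda\|M\|^4)$ gives $\deg F\ge\delta_D$. ∎

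Positive semi-definiteness conditions like those of [2] cannot describe $\mathcal P$ either, even with auxiliary variables. This follows directly from a theorem of Bodirsky, Kummer and Thom [14]: the cone of copositive matrices of size at least five is not the projection of a set defined by a linear matrix inequality. For $D\ge4$, the matrices decompose as $2V_0\oplus3V_H\oplus V_2\oplus V_3$, in the notation of [2]. The squared norms $q_1,\dots,q_7$ of the seven components are invariants taking arbitrary non-negative values. So $\sum A_{ab}q_aq_b$ lies in $\mathcal P$ exactly when $A$ is copositive.

## 6 Summary and Outlook

Passing from the Gaussian model to the general quartic model raises the number of algebraically independent expectation values from zero to asymptotically $3^{D^2}/D!$. To leading order this is the largest value allowed by integration by parts and symmetry. The degree of the convergence threshold is likewise asymptotically as large as the symmetry permits. Both facts come from one large monodromy orbit of saddle points.

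The theorems concern exact expressions at finite $D$ in the full space of couplings. They do not exclude solvable subfamilies, or simplifications in perturbation theory and in large $D$ expansions.

We have not determined $\tau_D$ exactly. Our argument omits colourings with a non-trivial symmetry, and may omit others whose nodes are not distinguished by low-order invariants. It would be interesting to know whether all $\mathcal N_D$ expectation values of inequivalent reduced monomials are linearly independent over $\mathbb C(g)$. The same questions can be asked for higher-degree actions and for permutation invariant tensor models.

## Appendix A: Random separating sets

We prove Lemma 3. The matrices $B$ and $B^\top$ satisfy the same hypotheses. By Lemma 2 and a union bound, it suffices to show that for $i\ne k$,
$$\Pr\bigl[s_i(B)=s_k(B)\bigr]=O(D^{-5/2}).$$

Let $K$ be a block containing neither $i$ nor $k$. For $j\in K$, the vectors
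$$\xi_j=\bigl(B_{ij}-B_{kj},\ B_{ji}-B_{jk},\ B_{ij}B_{ji}-B_{kj}B_{jk}\bigr)$$
are independent, with a common law that does not depend on $D$. Their values include $0$, $(1,0,0)$, $(0,1,0)$ and $(1,1,1)$, which generate $\mathbb Z^3$. Their characteristic function therefore has modulus at most $e^{-c|\phi|^2}$ for $\phi\in[-\pi,\pi]^3$, with an absolute constant $c>0$. By Fourier inversion, $\sum_{j\in K}\xi_j$ takes any given value with probability $O(D^{-3/2})$.

The vector $(r_i-r_k,\ c_i-c_k,\ u_i-u_k)$ is this sum plus an independent term. So it vanishes with probability $O(D^{-3/2})$.

Now condition on rows and columns $i$ and $k$. This fixes the vector just considered, and also the coefficients in
$$p_i-p_k=\sum_jw_jr_j,\qquad w_j=B_{ij}+B_{ji}-B_{kj}-B_{jk}.$$
Outside an event of exponentially small probability, a fixed positive fraction of the $j\in K$ have $w_j=1$. Consider the entries $B_{jl}$ with such a $j$ and with $l\notin K\cup\{i,k\}$. Their number is at least a constant times $D^2$. They are still independent, and each equals $1$ with probability $1/3$.

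Given all other entries, $p_i-p_k$ is their sum plus a constant. It therefore vanishes with probability $O(1/D)$. Multiplying the two estimates proves the claim. ∎

## Appendix B: Stationary phase

Let $\mathcal S\in\mathcal U$ have finitely many real critical points $M_\nu$, with non-degenerate Hessians $H_\nu$, and let $h$ be a Schwartz function. As $\omega\to+\infty$,
$$\int dM\,h\,e^{-i\omega\mathcal S}=\Bigl(\frac{2\pi}{\omega}\Bigr)^{n/2}\left[\sum_\nu\frac{h(M_\nu)\,e^{-i\pi\operatorname{sgn}(H_\nu)/4}}{|\det H_\nu|^{1/2}}\,e^{-i\omega\mathcal S(M_\nu)}+O(\omega^{-1})\right].\tag{B.1}$$
Here $\operatorname{sgn}$ is the number of positive eigenvalues minus the number of negative ones.

For compactly supported $h$ this is the usual stationary phase formula [15, Section 7.7]. In general, positivity of the quartic part gives $|\nabla\mathcal S|\ge1$ outside a ball. Split $h$ by a smooth cutoff equal to $1$ on that ball. Repeated integration by parts along $\nabla\mathcal S/|\nabla\mathcal S|^2$ shows that the outer piece is $O(\omega^{-k})$ for every $k$.
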